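\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\dd}[1]{d^{(#1)}}

\title{A Linear-Time Sampling Method with Relative Error Guarantees\\ for Graphlet Orbit Degrees}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The graphlet orbit degrees of a node count the connected induced subgraphs in which it takes a prescribed position. The method SAND of Wang et al.\ estimates them without bias for 3- and 4-node graphlets, but on a graph with $m$ edges its relative variance after $K$ samples can be of order $m^2/K$. We present WAND, an unbiased method with expected running time $O(m+K)$ whose variance is at most that of SAND for every graph, node and orbit. For five of the eleven 4-node orbits its relative variance is at most $1/K$ on every graph. Relative error $\varepsilon$ therefore costs $O(m+\varepsilon^{-2})$ time, which is optimal for $\varepsilon\ge m^{-1/2}$. For the other six, an orbit degree $d$ is estimated with variance $O(d\,m^{3/2}/K)$. We also show that these six orbits, and all but three of the orbits of larger graphlets, admit no relative error guarantee in almost linear time unless triangles can be detected in time almost quadratic in the number of nodes.
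\end{abstract}

\section{Introduction}

Small connected induced subgraphs (CISes) are a standard description of the local structure of a network. Their isomorphism types are called graphlets, and the positions within a graphlet are called \emph{orbits}. Pr\v{z}ulj~\cite{Prz} describes a node $v$ by its \emph{orbit degrees}: $\dd{i}_v$ is the number of CISes that contain $v$ in orbit $i$. The 3-node graphlets have orbits 1--3, and the 4-node graphlets have orbits 4--14.

Exact 4-node orbit degrees are expensive even for one node, because they include the number of triangles among its neighbors. Wang et al.~\cite{SAND} therefore proposed the sampling method SAND. Their main theorem \cite[Theorem~10]{SAND} gives unbiased estimates of all fourteen orbit degrees and their variances. A typical variance is $\frac{d}{K}(\frac1p-d)$, where $d$ is the orbit degree, $K$ is the number of samples, and $p$ is the probability of drawing one particular CIS. Since $1/p$ can be of order $m^2$, a rare orbit may need more samples than exact counting needs steps.

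We show which orbits can be freed from this dependence on the graph, and we free them. Our contributions are the following.

1) We give a sampler, Window, that estimates a sum of set differences with relative variance $O(1/K)$ in time linear in its input size plus $K$. It builds on a recent listing technique of Agrawal and Komarath~\cite{AK}.

2) We combine Window with wedge samplers into a method WAND for all fourteen orbits (Theorem~\ref{thm:main}). Its variance never exceeds that of SAND (Theorem~\ref{thm:sand}). For orbits 4, 5, 10, 11 and 13 it is at most $d^2/K$. In linear time these five orbit degrees are thus obtained with relative error $O(m^{-1/2})$, however rare they are.

3) We prove that linear time is necessary for these five orbits (Theorem~\ref{thm:query}). Every other orbit of every graphlet on at least four nodes, with three explicit exceptions, is as hard to approximate as a triangle is to detect in a dense graph (Theorem~\ref{thm:hard}).

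Sections~\ref{sec:problem} and~\ref{sec:prelim} fix notation and tools. Section~\ref{sec:sampling} describes the samplers and Section~\ref{sec:wand} the estimators. Section~\ref{sec:lower} contains the lower bounds, and Section~\ref{sec:eval} the comparison with SAND. Related work and conclusions come last, and the proofs are in the Appendix.

\section{Problem Formulation}\label{sec:problem}

Let $G=(V,E)$ be a simple undirected graph with $m$ edges and no isolated nodes, given by adjacency lists. Write $N_x$ for the set of neighbors of $x$ and $d_x=|N_x|$. The \emph{degeneracy} $\kappa$ is the least integer such that $V$ can be ordered with every node having at most $\kappa$ later neighbors. It satisfies $\kappa^2\le 2m$. We work on a word RAM that draws uniform random integers in constant time.

Fix a node $v$ and abbreviate $\dd{i}_v$ to $\dd{i}$. Put
\[
A=N_v,\qquad B=V\setminus(A\cup\{v\}),\qquad s=|A|,\qquad a_x=|N_x\cap A|,\qquad b_x=|N_x\cap B|.
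\]
The 3-node orbit degrees are computed exactly in time $O(m)$:
\begin{equation}\label{eq:three}
\dd1=\sum_{x\in A}b_x,\qquad \dd3=\frac12\sum_{x\in A}a_x,\qquad \dd2=\binom s2-\dd3 .
\end{equation}
A 4-node CIS containing $v$ is given by its other three nodes. Table~\ref{tab:orbits} lists the possibilities, numbered as in~\cite{Prz,SAND}. A paw is a triangle with a pendant node, and a diamond is a 4-clique minus an edge.

\begin{table}[ht]
\centering
\caption{The 4-node orbits. Here $x,x',x''\in A$ and $y,y'\in B$.}\label{tab:orbits}
\begin{tabular}{|c|c|l|l|}\hline
other nodes&orbit&position of $v$&edges among the other nodes\\\hline
$x,y,y'$&4&end of a path&$xy,\ yy'$\\
&6&leaf of a star&$xy,\ xy'$\\
&9&pendant node of a paw&all three\\\hline
$x,x',y$&5&inner node of a path&$xy$\\
&8&node of a 4-cycle&$xy,\ x'y$\\
&10&degree-2 node of a paw&$xx',\ xy$\\
&12&degree-2 node of a diamond&all three\\\hline
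$x,x',x''$&7&center of a star&none\\
&11&degree-3 node of a paw&exactly one\\
&13&degree-3 node of a diamond&exactly two\\
&14&node of a 4-clique&all three\\\hline
\end{tabular}
\end{table}

The three blocks of Table~\ref{tab:orbits} are called \emph{groups}. Each has one \emph{triangle orbit}, whose degree we denote by $t$. Table~\ref{tab:groups} assigns to each group a set $\mathcal P$ of \emph{partner orbits} and a set $\mathcal D$ of \emph{difference orbits}. Our variance bound for a group is expressed by
\begin{equation}\label{eq:Lambda}
\Lambda=\min\Bigl\{\ \min_{j\in\mathcal D}\bigl(\dd j\bigr)^2,\quad t\cdot\min_{j\in\mathcal P}\dd j,\quad t\,m\kappa\ \Bigr\}.
\end{equation}

\begin{table}[ht]
\centering
\caption{Notation attached to the three groups.}\label{tab:groups}
\begin{tabular}{|c|c|c|c|}\hline
group&$t$&$\mathcal P$&$\mathcal D$\\\hline
$\{4,6,9\}$&$\dd9$&$\{6\}$&$\{4\}$\\
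$\{5,8,10,12\}$&$\dd{12}$&$\{8,10\}$&$\{5,10\}$\\
$\{7,11,13,14\}$&$\dd{14}$&$\{7,13\}$&$\{11,13\}$\\\hline
\end{tabular}
\end{table}

\section{Preliminaries}\label{sec:prelim}

We use two known results. The first is the variance of a binomial variable, in the form that underlies~\cite{SAND}.

\begin{theorem}[Estimating a count]\label{thm:bern}
Suppose a trial succeeds with probability $n/R$, where $R>0$ is known. Then $R$ times the fraction of successes in $Q$ independent trials is an unbiased estimate of $n$ with variance $n(R-n)/Q$.
\end{theorem}

\begin{theorem}[Longest common extensions \cite{KS,BF}]\label{thm:lce}
A string of length $M$ whose symbols are integers of size $O(M)$ can be preprocessed in time $O(M)$ so that the length of the longest common prefix of any two suffixes is found in time $O(1)$.
\end{theorem}

We also use three standard structures, each built in expected linear time: a hash table for constant-time adjacency tests~\cite{FKS}, alias tables for constant-time weighted draws~\cite{Vose}, and a degeneracy order~\cite{MB}. We write $d_x^+\le\kappa$ for the number of later neighbors of $x$ in this order.

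\section{Sampling 4-Node CISes}\label{sec:sampling}

\textbf{Basic idea.} A sampler that draws wedges (paths with two edges) works well when its target is not too rare among its outcomes. It works badly when the target is rare and triangles are abundant. For a difference orbit, however, each CIS corresponds to an element on which two neighborhoods disagree. Such elements can be reached without visiting those on which the neighborhoods agree.

\subsection{Methods for Sampling Triangle Orbits}

The following methods are variants of wedge sampling~\cite{SPK}. Each draws three nodes, and \emph{succeeds} if they form with $v$ a CIS in the triangle orbit of the group under study. Draws are uniform unless weights are given. Each method has a \emph{mass} $R_j$.

\textbf{Method Close-6.} Draw $x\in A$ with weight $\binom{b_x}2$, then a pair from $N_x\cap B$. Put $R_6=\sum_{x\in A}\binom{b_x}2$.

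\textbf{Method Close-8.} Draw $y\in B$ with weight $\binom{a_y}2$, then a pair from $N_y\cap A$. Put $R_8=\sum_{y\in B}\binom{a_y}2$.

\textbf{Method Close-10.} Draw $x\in A$ with weight $a_xb_x$, then one node from $N_x\cap A$ and one from $N_x\cap B$. Put $R_{10}=\frac12\sum_{x\in A}a_xb_x$.

\textbf{Method Close-13.} Draw $x\in A$ with weight $\binom{a_x}2$, then a pair from $N_x\cap A$. Put $R_{13}=\frac13\sum_{x\in A}\binom{a_x}2$.

\textbf{Method Close-7.} Draw 3-subsets of $A$ until one spans zero or three edges. Put $R_7=\binom s3-\frac12\sum_{x\in A}a_x(s-1-a_x)$. We run this method only if $s\ge6$, since otherwise the third group can be counted in constant time.

\textbf{Method Close-0.} Draw $x\in V$ with weight $\binom{d_x^+}2$, then a pair of later neighbors of $x$. Put $R_0=\sum_{x\in V}\binom{d^+_x}2$. This method serves all three groups.

\begin{theorem}\label{thm:close}
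In each group, $t\le R_0\le m\kappa$, and $R_j=t+\dd j/\eta_j$ for $j\in\mathcal P$, where $\eta_6=\eta_7=\eta_8=1$, $\eta_{10}=2$ and $\eta_{13}=3$. If $j\in\mathcal P\cup\{0\}$ and $R_j>0$, then Close-$j$ succeeds with probability $t/R_j$. It takes expected time $O(1)$ per call after expected time $O(m)$ for preprocessing.
\end{theorem}

\subsection{A Method for Sampling Set Differences}

Let $S_1,\dots,S_r$ be subsets of a universe of size $U=2^\ell$, and let $P$ be a set of pairs of distinct indices. The input size and the quantity to be estimated are
\[
M=U+r+|P|+\sum_x|S_x|,\qquad D=\sum_{xy\in P}|S_x\triangle S_y|.
\]
A \emph{witness} is a pair $(e,z)$ with $e=xy\in P$ and $z\in S_x\triangle S_y$, so there are $D$ witnesses.

A \emph{layout} consists of a uniformly random bijection $\pi$ from the universe to $\{0,\dots,U-1\}$ and independent uniform shifts $\sigma_e\in\{0,\dots,U-1\}$ for $e\in P$. The \emph{offset} of a witness $(e,z)$ is $(\pi(z)-\sigma_e)\bmod U$. For $0\le h\le\ell$, let $X_h$ be the number of witnesses with offset less than $U/2^h$. Thus every pair looks through its own window at the same shuffled universe. The common shuffle lets all pairs share one index, and the separate shifts remove the correlation between pairs.

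\textbf{Method Window}, with budget $Q\ge4M$:

\textbf{Step 1)} Draw a layout and find the least $T$ with $X_T\le Q$. It exists because $X_\ell\le|P|$.

\textbf{Step 2)} Draw an independent layout and compute its count $X'_T$.

\textbf{Step 3)} Return $\hat D=2^TX'_T$.

\begin{theorem}\label{thm:window}
Window runs in expected time $O(Q)$, and $\E\hat D=D$ and $\Var(\hat D)\le5D^2/Q$. Moreover, for any $L\ge0$, time $O(M+L)$ suffices either to compute $D$ or to certify $D>L$.
\end{theorem}

\section{WAND: Estimation of Orbit Degrees}\label{sec:wand}

\subsection{Estimating a Single Difference Orbit Degree}

Let $E_A$ and $E_B$ be the sets of edges inside $A$ and inside $B$, and let $\bar E_A$ be the set of nonadjacent pairs inside $A$. By Table~\ref{tab:orbits}, each difference orbit is counted by a sum $D$ as above:
\begin{equation}\label{eq:sums}
\begin{array}{c|ccccc}
D&\dd4&\dd{10}&2\dd{13}&\dd5&2\dd{11}\\\hline
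P&E_B&E_A&E_A&\bar E_A&\bar E_A\\
S_x&N_x\cap A&N_x\cap B&(N_x\cap A)\cup\{x\}&N_x\cap B&N_x\cap A
\end{array}
\end{equation}
The factors 2 arise because a triple in orbit 13 has two edges and a triple in orbit 11 has two non-edges. The sums for orbits 4, 5 and 13 are used for listing in~\cite{AK}.

For orbits 4, 10 and 13 we have $M=O(m)$, and Window applies directly. For orbits 5 and 11, the set $\bar E_A$ may have order $m^2$ elements, so we split it. Call $x\in A$ \emph{heavy} if $a_x>s/4$, and \emph{light} otherwise. Each $z\in V$ divides $A$ into the nodes $x$ with $z\in S_x$ and the rest. Let $A_z$ be the smaller part, with ties broken arbitrarily.

\textbf{Step 1)} Apply Window to the pairs of $\bar E_A$ that contain a heavy node.

\textbf{Step 2)} Let $Z=\{(z,x): x\in A_z,\ x\text{ light}\}$. Draw $(z,x)\in Z$ and $y\in A$ uniformly. Declare success if $y$ is light, is outside $A_z$, and is not adjacent to $x$. Repeat, and apply Theorem~\ref{thm:bern} with $R=s|Z|$. If $Z$ is empty, the estimate is $0$.

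\textbf{Step 3)} Add the two estimates.

\begin{theorem}\label{thm:diff}
Let $j\in\{4,5,10,11,13\}$. For every $Q\ge1$, an unbiased nonnegative estimate of $\dd j$ with variance at most $(\dd j)^2/Q$ can be computed in expected time $O(m+Q)$. Moreover, expected time $O(m)$ suffices either to compute $\dd j$ or to certify $\dd j>m$.
\end{theorem}

\subsection{Estimating All Orbit Degrees}

Within a group there is only one unknown. Relations of the following kind are familiar from exact counting~\cite{HD,ESBD}.

\begin{theorem}\label{thm:rel}
For every orbit $i$ of a group, $\dd i=\xi_i+\zeta_it$, where $\zeta_i\in\{\pm1,\pm2,\pm3\}$ is a constant and $\xi_i$ is computable in time $O(m)$. Hence an unbiased estimate for one orbit of a group yields unbiased estimates for all of them, with at most nine times its variance.
\end{theorem}

It remains to choose the best sampler for each group. The choice depends on the unknown orbit degrees, so we make it with a pilot run. Given $K\ge1$, WAND computes~\eqref{eq:three} and treats each group as follows.

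\textbf{Step 1:} Among the methods Close-$j$ with $j\in\mathcal P\cup\{0\}$, take one of least mass $R$ and call it \emph{candidate $0$}. The estimators of Theorem~\ref{thm:diff} for $j\in\mathcal D$ are the other candidates.

\textbf{Step 2:} For each $j\in\mathcal D$, compute $\dd j$ or certify $\dd j>m$. If some $\dd j$ was computed, or if $R=0$ (so that $t=0$), return the exact values given by Theorem~\ref{thm:rel}.

\textbf{Step 3:} For each $j\in\mathcal D$, obtain two estimates $d',d''$ of $\dd j$ with $Q=m$, and put $\tilde V_j=\max\{m,d',d''\}^2$. Make $2m$ pairs of calls to candidate $0$, let $Y$ count the pairs with exactly one success, and put $\tilde V_0=R^2Y/(4m)$. All these runs are independent.

\textbf{Step 4:} Choose a candidate $J$ with the least $\tilde V_J$. Run it with fresh randomness and $Q=2000K$, and convert the result by Theorem~\ref{thm:rel}.

Our main result bounds the errors of the resulting estimates $\hat d^{(1)},\dots,\hat d^{(14)}$.

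\begin{theorem}\label{thm:main}
For every graph $G$, node $v$ and $K\ge1$, WAND runs in expected time $O(m+K)$. It returns $\dd1,\dd2,\dd3$ exactly. For $4\le i\le14$, the estimate $\hat d^{(i)}$ is unbiased, and
\[
\Var(\hat d^{(i)})\le\Lambda/K,
\]
where $\Lambda$ is the quantity~\eqref{eq:Lambda} for the group of $i$. In particular:

\textbf{(I)} For $i\in\{4,5,10,11,13\}$, $\Var(\hat d^{(i)})\le(\dd i)^2/K$.

\textbf{(II)} For $i\in\{6,7,8,9,12,14\}$, $\Var(\hat d^{(i)})\le\dd i\,m\kappa/K\le\sqrt2\,\dd i\,m^{3/2}/K$.
\end{theorem}

By Chebyshev's inequality, $K=\lceil3/\varepsilon^2\rceil$ gives relative error at most $\varepsilon$ with probability at least $2/3$ in case (I). In case (II), $K\ge3m\kappa/(\varepsilon^2\dd i)$ suffices, and a zero orbit degree is returned exactly.

\section{Lower Bounds on Estimating Orbit Degrees}\label{sec:lower}

Any relative error guarantee separates $\dd i=0$ from $\dd i>0$, so we bound the cost of this decision. The first bound is unconditional. It shows that the time $O(m+\varepsilon^{-2})$ in case (I) is optimal for $m^{-1/2}\le\varepsilon<1$.

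\begin{theorem}\label{thm:query}
Let $i\in\{4,5,10,11,13\}$. An algorithm that decides whether $\dd i>0$ with success probability $2/3$ needs $\Omega(m)$ degree, neighbor and adjacency queries in expectation on some graphs.
\end{theorem}

The second bound covers graphlets of all sizes. An orbit is a connected graph $H$ with a marked node $r$, and orbit 0 is a single edge. The \emph{cone} over a graph $F$ is the orbit in which $r$ is adjacent to all other nodes and $H-r=F$. We write $P_4$ for the 4-node path, $C_k$ for the $k$-cycle, and $2K_2$ for two disjoint edges.

\begin{theorem}\label{thm:hard}
Fix an orbit on at least two nodes other than orbits $0,1,2,3,4,5,10,11,13$ and the cones over $P_4$, $C_4$ and $2K_2$. Given an $N$-node graph $\Gamma$, one can construct in time $O(N^2)$ a graph with $O(N)$ nodes and a node $v$ in it, such that $v$ has positive degree in this orbit if and only if $\Gamma$ contains a triangle.
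\end{theorem}

An approximation in time $m^{1+o(1)}$ for any of these orbits would thus detect triangles in time $N^{2+o(1)}$, which no known algorithm does. Unless that is possible, case (I) lists exactly the 4-node orbits that can be approximated in almost linear time. By Theorem~\ref{thm:rel}, the same barrier applies to computing the five orbit degrees of case (I) exactly.

The exponent $3/2$ in case (II) is conditionally optimal for combinatorial methods, that is, methods without fast matrix multiplication. Suppose it could be lowered to $3/2-\delta$, with $0<\delta\le1/2$. Then $K=O(m^{3/2-\delta})$ would detect triangles combinatorially in time $O(N^{3-2\delta})$. By~\cite{VW}, this would refute the conjecture that Boolean matrix multiplication has no truly subcubic combinatorial algorithm.

Under the same conjecture, no exception can be removed from Theorem~\ref{thm:hard}. Positivity is decidable in linear time for the nine numbered orbits, by~\eqref{eq:three} and Theorem~\ref{thm:diff}, and for the cone over $P_4$~\cite{CPS}. For the other two cones it is decidable combinatorially in time $O(|V|^{2.84})$, by applying~\cite{AAF} to $G[A]$ or its complement.

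\section{Evaluation}\label{sec:eval}

Our comparison with SAND is analytical. For 4-node orbits, SAND uses the samplers Randgraf-4-1 and Randgraf-4-2. By \cite[Theorems 5 and 6]{SAND}, each returns a given CIS in orbit $j$ with probability $c_j/\Phi$, where
\[
\begin{array}{l|ccccccccc|l}
j&5&6&8&9&10&11&12&13&14&\Phi\\\hline
\text{Randgraf-4-1}&1&0&2&0&1&2&2&4&6&(s-1)\sum_{u\in A}(d_u-1)\\
\text{Randgraf-4-2}&0&1&0&1&1&0&2&1&3&\sum_{u\in A}\binom{d_u-1}2
\end{array}
\]
SAND estimates these nine orbit degrees by Theorem~\ref{thm:bern}, and takes a convex combination when both samplers apply. With known numbers $\Phi^{(3)}$ and $\Phi^{(4)}$, it then substitutes its estimates into
\begin{align*}
\dd4&=\Phi^{(3)}-2\dd3-2\dd8-2\dd9-\dd{10}-4\dd{12}-2\dd{13}-6\dd{14},\\
\dd7&=\Phi^{(4)}-\dd{11}-\dd{13}-\dd{14}.
\end{align*}
As in the proof of \cite[Theorem 10]{SAND}, we treat the weights of the convex combinations as constants. They may be the optimal ones.

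\begin{theorem}\label{thm:sand}
Suppose SAND calls each of its samplers at most $K$ times. Then, for every $G$, $v$ and $4\le i\le14$, its estimate of $\dd i$ has variance at least $\Lambda/(6K)$. Hence WAND with parameter $6K$ has variance at most that of SAND in all fourteen orbits.
\end{theorem}

\textbf{Size of the gap.} Let $v$ have $N$ pendant neighbors and one further neighbor that has $N$ pendant neighbors of its own. Then $m=\Theta(N)$ and both values of $\Phi$ are $\Theta(m^2)$. For $i\in\{10,13\}$, attach at $v$ one graphlet with $v$ in orbit $i$. For $i=4$, attach one with $v$ in orbit 4 and one with $v$ in orbit 9. In each case $\dd i=1$ and SAND has variance $\Omega(m^2/K)$. For $i=4$ this follows from~\eqref{eq:four} below.

For $i\in\{5,11\}$, take one graphlet with $v$ in orbit $i$ and join all its nodes to an $N$-clique. Then $\dd i=1$ and SAND has variance $\Theta(N^3/K)=\Theta(m^{3/2}/K)$. So on each orbit of case (I), SAND can need $\Omega(m^{3/2}/\varepsilon^2)$ samples to reach relative standard deviation $\varepsilon$.

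\textbf{Locality.} SAND spends time $O(m_1)$ on initialization, where $m_1=\sum_{u\in A}d_u$. The variance comparison can be achieved within time $O(m_1+K)$ if, as in SAND, degree and adjacency lookups are available. Orbits 1--3 and the last two groups depend only on the edges that meet $A$, so WAND can be run on those edges. For the first group, Close-6 alone gives variances $\dd6\dd9/K$ for orbits 6 and 9 and $4\dd6\dd9/K$ for orbit 4. These match the lower bounds for SAND in the proof of Theorem~\ref{thm:sand}. The full bound of Theorem~\ref{thm:main} for the first group also needs the edges that meet nodes at distance two from $v$.

\section{Related Work}

SAND~\cite{SAND}, continued as SNOD~\cite{SNOD}, is a single-node counterpart of path sampling for global counts~\cite{JSP}. Exact orbit counters~\cite{HD,ESBD,PS} exploit linear relations between counts. For one node, Theorem~\ref{thm:rel} reduces exact counting to triangle counting, which takes time $O(m\kappa)$~\cite{CN} or $O(m^{2\omega/(\omega+1)})$~\cite{AYZ}, where $\omega$ is the matrix multiplication exponent. Close-0 samples the search space of the former algorithm. For orbits 9, 12 and 14, case (II) is therefore a standard triangle sampling bound, and fast matrix multiplication improves on such bounds in some ranges~\cite{Tet}. Censor-Hillel et al.~\cite{CEVW} approximate global counts of induced paws, diamonds and most other 4-node patterns in matrix multiplication time.

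The closest algorithmic work is by Agrawal and Komarath~\cite{AK}. They list the CISes of orbits 4 and 5, and the induced 3-node paths of a graph, in time $O(m+\text{output})$. We use their iterator for set differences, which skips common runs in the manner of Landau and Vishkin~\cite{LV}. Their output can have size of order $m^2$. One could stop their listing after $m/\varepsilon$ outputs and then fall back on the samplers of~\cite{SAND}, which gives time about $m/\varepsilon$. One could also sketch each set in~\eqref{eq:sums} as in~\cite{AMS}, which gives time about $m/\varepsilon^2$ for orbits 4, 10 and 13. Both routes are near-linear for constant $\varepsilon$, but they multiply the input size by a power of $1/\varepsilon$, whereas our cost is additive. Choosing a sampling rate by capping the sample size is an idea from distinct sampling~\cite{GT}.

Dalirrooyfard, Vuong and Vassilevska Williams~\cite{DVV} proved that an unrooted pattern is as hard to detect as any clique it contains. The first case in our proof of Theorem~\ref{thm:hard} is their covering argument, applied to two-colored patterns. The reduction for $C_5$ is folklore. Theorem~\ref{thm:query} uses a degree-preserving edge switch, a standard device in query lower bounds.

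\section{Conclusions and Future Work}

WAND estimates all 3- and 4-node orbit degrees of a node without bias and with variance at most that of SAND. It attains a graph-independent relative error in linear time on every 4-node orbit where this is possible, unless triangle detection takes almost quadratic time. We have not optimized constants or run experiments. We also leave open the cost of approximating the three exceptional cones, which amounts to globally counting induced copies of $P_4$, $C_4$ and $2K_2$.

\section*{Appendix}

\subsection*{Implementation Details}

We implement Window for one layout. For each $x\in\{1,\dots,r\}$, form the increasing list consisting of $\pi(S_x)$, then $\pi(S_x)+U$, then the sentinel $2U+x$. Concatenate the lists and apply Theorem~\ref{thm:lce}. For each $e=xy\in P$, place a pointer in each of the two lists at the first entry that is at least $\sigma_e$. Radix sorting the entries and these requests by list and value does all of this in time $O(M)$.

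\textbf{Next witness of a pair} (the iterator of~\cite{AK}). Advance both pointers past the longest common prefix of their suffixes. The sentinels are distinct, so the pointers stay in their lists and now show different values. Let $w$ be the smaller value. If $w\ge\sigma_e+U$, the pair is exhausted. Otherwise $w$ occurs in only one of the two lists, so it represents a witness with offset $w-\sigma_e$. Report it and advance that pointer. This enumerates the witnesses of $e$ in increasing order of offset, in time $O(1)$ each.

Consequently $X_h$ is computed in time $O(M+X_h)$ for a given $h$. Enumerating all witnesses, and stopping once there are more than $L$, computes $D$ or certifies $D>L$ in time $O(M+L)$.

\textbf{Finding $T$.} The \emph{level} of an offset is the largest $h\le\ell$ for which it is less than $U/2^h$. Levels are tabulated in time $O(U)$. Keep each unexhausted pair in the bucket of the level of its next witness. Empty the buckets in the order $h=\ell,\dots,0$: remove a pair, count its witness, advance the pair, and reinsert it unless it is exhausted. When bucket $h$ has been emptied, the count equals $X_h$. If the count first exceeds $Q$ in bucket $h$, stop with $T=h+1$. If it never does, $T=0$. This takes time $O(M+Q)$.

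\subsection*{Proof of Theorem~\ref{thm:close}}

The elementary outcomes of each method are equally likely. Close-6 has $R_6$ outcomes. Each triple in orbit 6 or 9 arises from exactly one of them, and no other triple arises. The same holds for Close-8 with orbits 8 and 12. Close-10 has $2R_{10}$ outcomes, one for each triple in orbit 10 and two for each triple in orbit 12. Close-13 has $3R_{13}$ outcomes, one for each triple in orbit 13 and three for each triple in orbit 14.

The sum $\sum_{x\in A}a_x(s-1-a_x)$ counts a node of $A$ together with a neighbor and a non-neighbor in $A$. It counts each triple with one or two edges twice and no other triple. This gives Goodman's identity~\cite{Good},
\begin{equation}\label{eq:goodman}
\dd{11}+\dd{13}=\frac12\sum_{x\in A}a_x(s-1-a_x),
\end{equation}
and hence $R_7=\dd7+\dd{14}$. Close-7 returns a uniform triple among these $R_7$. Any six nodes contain a triple spanning zero or three edges. For $s\ge6$, each attempt is therefore accepted with probability at least $1/\binom63=1/20$.

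Close-0 reaches each triangle of $G$ exactly once, from its earliest node, and $R_0\le\kappa\sum_xd_x^+=m\kappa$. The time bounds follow from the structures in Section~\ref{sec:prelim}.

\subsection*{Proof of Theorem~\ref{thm:window}}

Fix $h$, and put $w=U/2^h$ and $\mu_h=D/2^h$. Each offset is uniform, so $\E X_h=\mu_h$.

Consider two witnesses of different pairs. Given $\pi$, their offsets are independent and uniform, so their indicators are uncorrelated. Now consider two witnesses of the same pair $e$. Given $\sigma_e$, their offsets are a uniform ordered pair of distinct values. Both are less than $w$ with probability $\frac{w(w-1)}{U(U-1)}\le(w/U)^2$. All covariances are thus nonpositive, and
\begin{equation}\label{eq:varX}
\Var(X_h)\le\mu_h(1-2^{-h}).
\end{equation}

The second layout is independent of $T$. Hence $\E(\hat D\mid T)=D$, and~\eqref{eq:varX} gives $\Var(\hat D\mid T)\le(2^T-1)D$. Since $X_h$ is nonincreasing in $h$, we have $h<T$ exactly when $X_h>Q$. Therefore
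\[
\E(2^T-1)=\sum_{h=0}^{\ell-1}2^h\,\Pr(X_h>Q).
\]
The terms with $\mu_h>Q/2$ have $2^h<2D/Q$, so they sum to at most $4D/Q$. If $\mu_h\le Q/2$, Chebyshev's inequality gives $\Pr(X_h>Q)\le4\mu_h/Q^2$, so the term is at most $4D/Q^2$. As $Q\ge4M\ge4\ell$, these terms sum to at most $D/Q$. Thus $\Var(\hat D)\le5D^2/Q$.

If $\mu_h>2Q$, Chebyshev's inequality gives $\Pr(T=h)\le\Pr(X_h\le Q)\le4/\mu_h$. Hence
\[
\E X'_T=\E\mu_T\le2Q+4(\ell+1)=O(Q).
\]
The time bounds and the last assertion now follow from the Implementation Details.

\subsection*{Proof of Theorem~\ref{thm:diff}}

Take $V$, padded to a power of two, as the universe. For $j\in\{4,10,13\}$, apply Theorem~\ref{thm:window} to~\eqref{eq:sums} with budget $5Q+4M$, and with $L=2m$ for the last assertion. Note that $D>2m$ implies $\dd j>m$.

Let $j\in\{5,11\}$. Write $D=D_1+D_2$, where $D_1$ counts the witnesses whose pair contains a heavy node. Since $\sum_{x\in A}a_x\le2m$, there are at most $8m/s$ heavy nodes. At most $8m$ pairs contain one, and they can be listed in time $O(m)$. So Window, with budget $5Q+4M=O(m+Q)$, estimates $D_1$ with variance at most $D_1^2/Q$.

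Let $n_z$ be the number of $x\in A$ with $z\in S_x$, so that $\sum_zn_z\le2m$. The set $A_z$ can be listed in time $O(1+n_z)$, because a scan of $A$ is needed only when $n_z\ge s/2$. Hence $Z$ is built in time $O(m)$. Membership in $A_z$ is decided by one adjacency test and one stored bit.

For each witness $(xy,z)$, exactly one of $x,y$ lies in $A_z$. So the witnesses correspond bijectively to the triples $(z,x,y)$ with $x\in A_z$, $y\in A\setminus A_z$ and $xy\notin E$. The successful outcomes of Step 2 are those triples with $x$ and $y$ light, and there are $D_2$ of them. For $(z,x)\in Z$, at least $s-s/2-s/4=s/4$ nodes $y\in A$ lie outside $A_z$ and are not adjacent to $x$. Each of them, light or heavy, yields a witness. Therefore
\[
s|Z|\le4D .
\]
By Theorem~\ref{thm:bern}, $4Q$ trials estimate $D_2$ with variance at most $D_2D/Q$. The two estimates are independent, so their sum has variance at most $(D_1^2+D_2D)/Q\le D^2/Q$. For $j=11$, divide by two.

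For the last assertion, if $s|Z|>8m$ then $D>2m$. Otherwise we compute $D_2$ by inspecting all of $Z\times A$, and then compute $D_1$ or certify $D_1>2m$.

\subsection*{Proof of Theorem~\ref{thm:rel}}

Theorem~\ref{thm:close} gives $\dd j=\eta_jR_j-\eta_jt$ for the partner orbits $6,7,8,10,13$. Equation~\eqref{eq:goodman} then handles orbit 11, with $\zeta_{11}=3$. For orbits 4 and 5 we use
\[
\dd4+2\dd9=\sum_{y\in B}a_yb_y,\qquad \dd5+2\dd8=\sum_{x\in A}(s-1-a_x)\,b_x .
\]
The first sum counts a node $y\in B$ with one neighbor in $A$ and one in $B$. The second counts a node $x\in A$ with another node of $A$ not adjacent to it and a neighbor in $B$. In both sums, the two added nodes are either nonadjacent, which gives each triple of orbit 4 or 5 once, or adjacent, which gives each triple of orbit 9 or 8 twice. Thus $\zeta_4=-2$ and $\zeta_5=2$. Passing from orbit $j$ to orbit $i$ multiplies the variance by $(\zeta_i/\zeta_j)^2\le9$.

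\subsection*{Proof of Theorem~\ref{thm:main}}

The running time follows from Theorems~\ref{thm:close}, \ref{thm:diff} and~\ref{thm:rel}. Fix a group. If its values are returned exactly, there is nothing more to prove. So assume that $R>0$ and that $\dd j>m$ for all $j\in\mathcal D$.

Put $V_0=t(R-t)$ and $V_j=(\dd j)^2$ for $j\in\mathcal D$. With budget $Q$, candidate $j$ is unbiased and has variance at most $V_j/Q$. Let $*$ be a candidate with the least $V_j$. Since $R$ is the least mass, Theorem~\ref{thm:close} gives $R\le m\kappa$ and $R-t\le\dd j$ for all $j\in\mathcal P$. Hence $V_*\le\Lambda$. We show that $\E V_J\le201V_*$.

\textbf{1. The pilot for $j\in\mathcal D$.} The graphlet of orbit $j$ has a perfect matching. Each CIS in this orbit is thus determined by two edges, and $m^2<V_j\le m^4$. The estimates $d'$ and $d''$ have second moments at most $2V_j$, so
\begin{equation}\label{eq:up}
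\E\tilde V_j\le m^2+4V_j\le5V_j .
\end{equation}
Each estimate is below $\dd j/2$ with probability at most $4/m$, so both are with probability at most $16/m^2$. Since $\tilde V_j\ge m^2$ always,
\begin{equation}\label{eq:low}
\E(1/\tilde V_j)\le\frac4{V_j}+\frac{16}{m^4}\le\frac{20}{V_j}.
\end{equation}

\textbf{2. The pilot for candidate $0$.} The variable $Y$ is binomial with $2m$ trials and success probability $2V_0/R^2$. Using $R^2\le m^2\kappa^2\le2m^3$, we get
\begin{equation}\label{eq:zero}
\E\tilde V_0=V_0,\qquad\Var(\tilde V_0)\le\frac{R^2V_0}{4m}\le\frac{m^2V_0}2 .
\end{equation}
By~\eqref{eq:up} and~\eqref{eq:zero}, $\E\tilde V_*\le5V_*$ whichever candidate $*$ is.

\textbf{3. The cost of a wrong choice.} Let $j\in\mathcal D$ and $j\ne*$. The event $J=j$ implies $\tilde V_*/\tilde V_j\ge1$. Markov's inequality, independence and~\eqref{eq:low} give
\[
V_j\Pr(J=j)\le V_j\cdot\E\tilde V_*\cdot\E(1/\tilde V_j)\le100V_* .
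\]
Now suppose $*\ne0$, so that $V_0\ge V_*>m^2$. The event $J=0$ implies $\tilde V_0\le V_0/2$ or $\tilde V_*>V_0/2$. Chebyshev's inequality with~\eqref{eq:zero}, and Markov's inequality, give
\[
V_0\Pr(J=0)\le2m^2+10V_*\le12V_* .
\]
There are at most two candidates other than $*$, so $\E V_J\le201V_*$.

Step 4 uses fresh randomness, so $\E(\hat d^{(i)}\mid J)=\dd i$. Hence $\hat d^{(i)}$ is unbiased, and by Theorem~\ref{thm:rel},
\[
\Var(\hat d^{(i)})=\E\,\Var(\hat d^{(i)}\mid J)\le\frac{9\cdot201\,V_*}{2000K}\le\frac\Lambda K .
\]
Statement (I) follows from the first term of~\eqref{eq:Lambda}. Statement (II) follows from the third term for $i\in\{9,12,14\}$. For $i\in\{6,7,8\}$ it follows from the second term and $t\le m\kappa$.

\subsection*{Proof of Theorem~\ref{thm:query}}

Take disjoint sets $X,Y$ of $N\ge3$ nodes each. For $i\in\{4,10,13\}$, make them two cliques with no edges between them. For $i\in\{5,11\}$, make them the sides of a complete bipartite graph. If $i\ne4$, join $v$ to $X\cup Y$, and if $i\in\{5,10\}$, add one further node joined to $X$. If $i=4$, give $v$ a single neighbor and join that neighbor to $X$. Then $m=\Theta(N^2)$, and $\dd i=0$ by~\eqref{eq:sums}.

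Choose distinct $x,x'\in X$ and distinct $y,y'\in Y$ uniformly at random. Toggle the pairs $xx'$, $yy'$, $xy$ and $x'y'$, replacing entries of the adjacency lists in place. All degrees are preserved. The pair $xy$ now belongs to the set $P$ in~\eqref{eq:sums} and has $S_x\ne S_y$, so $\dd i>0$.

A fixed query changes its answer only if it concerns a toggled pair, which has probability $O(N^{-2})$. Suppose the algorithm makes $q$ queries in expectation on the first graph. With the same random bits, it behaves identically on the second graph except with probability $O(q/N^2)$. Its acceptance probabilities must differ by at least $1/3$, so $q=\Omega(N^2)$.

\subsection*{Proof of Theorem~\ref{thm:hard}}

Let $(H,r)$ be the orbit and $F=H-r$. Color the neighbors of $r$ red and the other nodes of $F$ blue. It suffices to construct a red-blue host graph with $O(N)$ nodes that has a color-preserving induced copy of $F$ exactly when $\Gamma$ has a triangle. We then add a node $v$ joined to the red nodes of the host.

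A \emph{switch} complements all red-red pairs, all blue-blue pairs, or all red-blue pairs. Applying the same switch to pattern and host preserves induced copies and takes time $O(N^2)$. We may therefore replace $F$ by any pattern obtained from it by switches.

\textbf{Case 1: some sequence of switches creates a triangle in $F$.} We may assume that $F$ has a triangle, and we follow~\cite{DVV}. Let $W_1,\dots,W_p$ be a smallest family of node sets such that each $F[W_j]$ is 3-partite and every triangle of $F$ lies in one of the sets. Then $p\ge1$. Fix a map $c:W_1\to\{1,2,3\}$ that separates adjacent nodes.

The host has a node $(u,x)$ for each $u\in W_1$ and $x\in V(\Gamma)$, and a single node $u$ for each $u\in V(F)\setminus W_1$. Let $\psi$ be the projection to $F$, and color the host through $\psi$. Two host nodes are adjacent if their projections are adjacent and, when both project into $W_1$, their second coordinates are adjacent in $\Gamma$.

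If $x_1x_2x_3$ is a triangle of $\Gamma$, then the nodes $(u,x_{c(u)})$ for $u\in W_1$, together with the single nodes, induce a copy of $F$. Conversely, suppose that $\Gamma$ is triangle-free and $f$ embeds $F$ in the host. Then $\psi\circ f$ is a homomorphism from $F$ to itself. It maps each triangle to a triangle. The image cannot lie in $W_1$, because the second coordinates would form a triangle of $\Gamma$. Hence the preimages of $W_2,\dots,W_p$ cover all triangles of $F$. They also induce 3-partite graphs, which contradicts the minimality of $p$.

\textbf{Case 2: no sequence of switches creates a triangle.} Then no three nodes of one color form a clique or an independent set. Also, every node is adjacent to exactly one of any two nodes of the opposite color. A red node exists, because $H$ is connected.

If all nodes are red, $F$ has no triangle and no independent triple. So $F$ has at most three nodes, which gives orbits $0,2,3,11,13$, or it is $P_4$, $C_4$, $2K_2$ or $C_5$.

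If both colors occur, each occurs at most twice. Indeed, among three nodes of one color, two would have the same adjacency to a node of the other color. Since $H$ is connected, one red and one blue node give orbit 1, one red and two blue nodes give orbit 4, and two red and one blue node give orbit 5 or 10. With two nodes of each color, the red-blue edges form a perfect matching. Only this matching pattern and $C_5$ remain to be treated.

\emph{The matching pattern.} After switches, the two blue nodes are adjacent and the two red nodes are not. Take blue copies $X,Y$ and a red copy $Z$ of $V(\Gamma)$, and one more red node $z^*$. Join $X$ to $Y$, and $Z$ to $Y$, according to the edges of $\Gamma$. Join $z\in Z$ to $x\in X$ unless $zx$ is an edge of $\Gamma$. Join $z^*$ to all of $X$, and add no other edges.

A triangle $xyz$ of $\Gamma$ gives the copy $\{x,y,z^*,z\}$. Conversely, a copy contains a blue edge $xy$ with $x\in X$ and $y\in Y$, and a red node adjacent to $y$ but not to $x$. This red node is some $z\in Z$, and $xyz$ is a triangle of $\Gamma$.

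\emph{The pattern $C_5$.} Take red copies $L_1,\dots,L_5$ of $V(\Gamma)$. Join $L_1$ to $L_2$, $L_2$ to $L_3$, and $L_3$ to $L_4$ according to the edges of $\Gamma$. Join $L_4$ to $L_5$, and $L_5$ to $L_1$, by the identity matching. Every edge changes the layer by $\pm1$ modulo 5, so a 5-cycle visits all five layers in order and is induced. Its nodes are copies of $x_1,x_2,x_3,x_1,x_1$ for a triangle $x_1x_2x_3$ of $\Gamma$. Every triangle gives such a cycle.

\subsection*{Proof of Theorem~\ref{thm:sand}}

With constant weights, each estimate of SAND is a constant plus independent sample means, one for each sampler. Consider one such mean, of at most $K$ copies of a variable $Y$. Suppose $Y=y_j$ when the draw lies in orbit $j$, an event of probability $c_j\dd j/\Phi$. If $Y'$ is an independent copy, then for $i\ne j$,
\begin{equation}\label{eq:pair}
\Var(Y)=\tfrac12\E(Y-Y')^2\ge\frac{c_ic_j\,\dd i\dd j}{\Phi^2}\,(y_i-y_j)^2 .
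\end{equation}
If $\Phi=0$, the products $\dd i\dd j$ used below for that sampler vanish. Then $\Lambda=0$ and there is nothing to prove.

The direct estimate of $\dd i$ has $y_i=\Phi/c_i$ and $y_j=0$ for $j\ne i$. By~\eqref{eq:pair}, its variance is at least $(c_j/c_i)\dd i\dd j/K$. Choose $j$ as follows:
\[
\begin{array}{c|ccccccccc}
i&5&6&8&9&10&11&12&13&14\\\hline
j&10&9&12&6&12&13&10&14&13
\end{array}
\]
In each column, $c_j/c_i\ge1/3$ for every sampler with $c_i>0$. Also $\dd i\dd j\ge\Lambda$, because $i$ and $j$ are either two difference orbits of a group or its triangle orbit and a partner. So each direct estimate has variance at least $\Lambda/(3K)$. A convex combination of two independent ones has variance at least $\Lambda/(6K)$.

For orbit 4, consider the contribution of Randgraf-4-2. It has $y_6=0$ and $y_9=-2\Phi$. By~\eqref{eq:pair}, the variance of SAND is at least
\begin{equation}\label{eq:four}
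4\dd6\dd9/K\ge\Lambda/K .
\end{equation}
For orbit 7, consider the contribution of Randgraf-4-1. It has $y_{11}=-\Phi/2$ and $y_{13}=-\lambda\Phi/4$ for a weight $\lambda\in[0,1]$. Thus $|y_{11}-y_{13}|\ge\Phi/4$, and the variance is at least $\dd{11}\dd{13}/(2K)\ge\Lambda/(2K)$.

The final assertion follows from Theorem~\ref{thm:main}, since WAND is exact on orbits 1--3.

\end{document}
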